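\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\UU}{\mathcal{UU}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\naf}{\mathit{not}~}
\newcommand{\IF}{\mathrel{\mbox{:-}}}

\title{A Short Proof of Maher's Theorems on\\
Signings and the Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maher showed that, when a logic program has a signing, the true atoms of the
positively signed predicates and the false atoms of the negatively signed
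predicates can be computed without the rest of the well-founded model.
We give a short proof of this theorem in its original generality.
The idea is to assume every literal that is not being computed, even if the
result is inconsistent. One application of the Knaster--Tarski theorem then
replaces both the reformulation of the well-founded semantics and the
transfinite induction in the original proof.
The same lemma gives Maher's companion theorem: if a signed predicate avoids
negative unfoundedness, then the well-founded and Fitting semantics agree on
the part of that predicate selected by its sign.
\end{abstract}

\section{Introduction}

A signing divides the predicates of a logic program into two classes, so that
positive dependencies stay within a class and negative dependencies cross
between the classes.
The notion is due to \citet{Kunen89}, who applied it to models of the Clark
completion.
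\citet{Dung92} and \citet{Turner93} used it to relate stable models to the
well-founded model.
\citet{Maher21} proved that a signing $s$ also lets one half of the
well-founded model be computed without the other: the true atoms of sign $+1$
and the false atoms of sign $-1$ are given by the least fixedpoint of a
function $\UU^s$ that infers nothing else.
In a companion theorem he showed that Fitting's semantics already gives this
half for any predicate that avoids negative unfoundedness.
Both theorems allow an unsigned \emph{floor} of predicates whose meaning is
fixed in advance.

This note derives both theorems, with no added hypotheses, from one short lemma.
The only earlier proof we know of is Maher's.
It introduces a second operator for the well-founded semantics, shows that this
operator has the same pre-fixedpoints and fixedpoints as the usual one, splits
circular unfounded sets by sign, and then compares two iterations stage by
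stage, in a separate transfinite induction for each theorem.
Instead, we take a pre-fixedpoint of $\UU^s$ and add to it \emph{all} the
literals of the other half.
The result may be inconsistent, but it is a pre-fixedpoint of the usual
well-founded operator, and so it contains the well-founded model.
No intermediate semantics is needed, no stages are compared, and nothing has to
be split by sign, because the unwanted conclusions are already present.
The argument also proves that $\UU^s$ has a least fixedpoint, which is not
automatic, since this function need not be monotonic.

The ingredients have precedents.
One step, that deleting the false atoms from the greatest unfounded set of a
pre-fixedpoint leaves a circular unfounded set, comes from the first part of
Lemma~3 of \citet{Maher21}; we prove it where it is used.
Inconsistent interpretations are familiar from the bilattice semantics of
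\citet{Fitting91}.
\citet{VGD06} split operators whose values on one component depend only on that
component; our equation~(\ref{eq:local}) is a property of this kind, although
their results on least fixedpoints assume monotonicity.
Finally, adding all literals outside a set is the upper adjoint of restricting
to that set, and transferring fixedpoints along an adjunction is a standard
technique \citep{CC79}.

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:part} proves
the lemma, and Section~\ref{sec:results} deduces the two theorems.

\section{Preliminaries} \label{sec:prelim}

We use the terminology of \citet{Maher21}, first for syntax and then for
semantics.

\subsection{Syntax and Signings}

A \emph{literal} is an atom $a$ or its negation $\naf a$; each is the
\emph{complement} of the other, and $\bar\ell$ denotes the complement of $\ell$.
For a set $A$ of atoms, $\neg A = \{\naf a \mid a \in A\}$.
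A \emph{logic program} $P$ is a set of clauses $a \IF B$, where the head $a$ is
an atom and the body $B$ is a finite set of literals.
Function symbols are allowed, and $P$ may be infinite.

For predicates $p$ and $q$, write $p \sqsupseteq_{+1} q$ (respectively,
$p \sqsupseteq_{-1} q$) if some clause has $p$ in its head and $q$ in a positive
(respectively, negative) body literal.
We say $p$ \emph{depends} on $q$ if a nonempty chain of such steps leads from
$p$ to $q$.
A set of predicates is \emph{downward-closed} if it contains everything on which
its members depend.
If $\cF \subseteq \cP$ are two such sets, then $\cF$ is called a \emph{floor}
of $\cP$.

Throughout, we fix $P$, $\cP$ and $\cF$, and put $\cQ = \cP \setminus \cF$.
Let $\Lit$ be the set of ground literals with predicate in $\cQ$.
A \emph{rule} is a ground instance of a clause whose head predicate is in $\cQ$,
and $Q$ is the set of rules.
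Each body literal of a rule either lies in $\Lit$ or has its predicate in $\cF$.

A \emph{signing} on $\cQ$ is a map $s : \cQ \to \{-1,+1\}$ such that
$s(q) = i \cdot s(p)$ whenever $p, q \in \cQ$ and $p \sqsupseteq_i q$.
An atom has the sign of its predicate.
The literals \emph{selected} by $s$ form the set
\[
L_s = \{a \in \Lit \mid s(a) = +1\} \cup \{\naf a \in \Lit \mid s(a) = -1\},
\]
where $a$ ranges over atoms.
An \emph{unfounded sequence} is an infinite sequence of atoms whose predicates
lie in $\cQ$ and satisfy $q_1 \sqsupseteq_{+1} q_2 \sqsupseteq_{+1} \cdots$.
A predicate $p$ \emph{avoids negative unfoundedness} wrt $s$ if there is no such
sequence in which $s(q_1) = -1$ and $p$ depends on $q_1$.

\subsection{Semantics}

Fix a 3-valued interpretation $I$ of the floor, that is, a consistent set of
ground literals with predicates in $\cF$.
Let $J$ be any subset of $\Lit$, consistent or not.
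A body $B$ is \emph{true in} $J$ if $B \subseteq I \cup J$, and \emph{false in}
$J$ if $\bar\ell \in I \cup J$ for some $\ell \in B$.
For consistent $J$ this is the usual 3-valued evaluation; otherwise a body may
be both true and false.
With $a$ ranging over the atoms in $\Lit$, let
\begin{align*}
\Phi^+(J) &= \{a \mid \text{some rule with head $a$ has a body true in $J$}\},\\
\Phi^-(J) &= \{a \mid \text{every rule with head $a$ has a body false in $J$}\}.
\end{align*}

A set $A \subseteq \Lit$ of atoms is \emph{unfounded} wrt $J$ if, for every rule
$a \IF B$ with $a \in A$, either $B$ is false in $J$ or
$B \cap A \neq \emptyset$.
It is a \emph{circular} unfounded set if, in addition, each of its atoms has a
rule whose body is not false in $J$, that is, $A \cap \Phi^-(J) = \emptyset$.
Both properties are preserved by unions.
Let $\U(J)$ be the greatest unfounded set wrt $J$; it contains $\Phi^-(J)$.
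Given a signing $s$, let $\Z^{-1}(J)$ be the greatest circular unfounded set wrt
$J$ whose atoms all have sign $-1$.
The functions of \citet{Fitting85}, \citet{VRS91} and \citet{Maher21} are,
respectively,
\begin{align*}
\Phi(J)  &= \Phi^+(J) \cup \neg\,\Phi^-(J),\\
\W(J)    &= \Phi^+(J) \cup \neg\,\U(J),\\
\UU^s(J) &= (\Phi(J) \cap L_s) \cup \neg\,\Z^{-1}(J).
\end{align*}
We write $\lfp(f)$ for the least fixedpoint of $f$ under inclusion.
The floor is held fixed at $I$, so the semantics that Maher denotes by
$\lfp(f_Q, I)$ is $I \cup \lfp(f)$.

A set $K$ is a \emph{pre-fixedpoint} of $f$ if $f(K) \subseteq K$.
The Knaster--Tarski theorem \citep{Tarski55} states that a monotonic function on
the subsets of a set has a least fixedpoint, which is contained in every
pre-fixedpoint.
It applies to $\Phi$ and $\W$, because true bodies stay true and false bodies
stay false as $J$ grows.
Put
\[
M = \lfp(\W).
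\]
Admitting inconsistent sets has not changed the semantics.
The well-founded model is the least \emph{consistent} fixedpoint of $\W$, and
$M$, being contained in it, is consistent and hence equal to it.
In the same way, $\lfp(\Phi)$ is Fitting's semantics.

Since $\neg\,\U(M) \subseteq M$, any body that meets $\U(M)$ is false in $M$.
Thus $\U(M) = \Phi^-(M)$, and consequently
\begin{equation} \label{eq:M}
\Phi(M) = M, \text{ and every circular unfounded set wrt $M$ is empty.}
\end{equation}

\section{Computing part of the well-founded semantics} \label{sec:part}

Call a set $L \subseteq \Lit$ \emph{closed} if, for every rule $a \IF B$ and
every $\ell \in B \cap \Lit$,
\[
a \in L \text{ implies } \ell \in L,
\qquad\text{and}\qquad
\naf a \in L \text{ implies } \bar\ell \in L.
\]
The example to keep in mind is $L_s$.
For a closed set $L$, let $\Z_L(J)$ be the union of the circular unfounded sets
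$A$ wrt $J$ with $\neg A \subseteq L$, and let
\[
\V_L(J) = (\Phi(J) \cap L) \cup \neg\,\Z_L(J).
\]
This is the definition of $\UU^s$ with $L$ in place of $L_s$.

To evaluate $\V_L(J)$, we ask whether the body of a rule $a \IF B$ is true only
when $a \in L$, and whether it is false only when $\naf a \in L$.
Since $L$ is closed, the answers depend only on $J \cap L$. That is,
\begin{equation} \label{eq:local}
\V_L(J) = \V_L(J \cap L) \quad \text{for all } J \subseteq \Lit.
\end{equation}

\begin{lemma} \label{lem:main}
If $L$ is closed, then $M \cap L$ is a fixedpoint of $\V_L$ and is contained in
every pre-fixedpoint of $\V_L$.
In particular, $\lfp(\V_L)$ exists and equals $M \cap L$.
\end{lemma}

\begin{proof}
By (\ref{eq:local}) and (\ref{eq:M}), $\V_L(M \cap L) = \V_L(M) = M \cap L$.

Now suppose $\V_L(K) \subseteq K$, and put
\[
N = K \cup (\Lit \setminus L).
\]
By (\ref{eq:local}), $\V_L(N) = \V_L(K) \subseteq N$.
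As $N$ contains every literal outside $L$, this gives $\Phi(N) \subseteq N$.
For the same reason, the set
\[
A = \{a \in \U(N) \mid \naf a \notin N\}
\]
satisfies $\neg A \subseteq L$.
It is unfounded wrt $N$, because $\U(N)$ is unfounded and any body that meets
$\U(N) \setminus A$ is false in $N$.
It is circular, because $\neg\,\Phi^-(N) \subseteq N$.
Hence $\neg A \subseteq \V_L(N) \subseteq N$, which forces $A = \emptyset$.

Thus $N$ contains both $\Phi^+(N)$ and $\neg\,\U(N)$, so $\W(N) \subseteq N$.
By the Knaster--Tarski theorem $M \subseteq N$, and therefore
$M \cap L \subseteq K$.
\end{proof}

Since $M \cap L$ is consistent, it is also the least fixedpoint of $\V_L$ among
3-valued interpretations.

\section{Results} \label{sec:results}

The main theorem is the case $L = L_s$ of the lemma.

\begin{theorem}[{\citealp[Theorem~7]{Maher21}}] \label{thm:half}
Consider a logic program $P$, a downward-closed set $\cP$ with floor $\cF$, and
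a 3-valued interpretation $I$ of $\cF$.
If $s$ is a signing on $\cQ = \cP \setminus \cF$, then $\lfp(\UU^s_Q, I)$ exists
and, for every ground atom $a$ with predicate in $\cQ$,
\begin{align*}
a \in \lfp(\W_Q, I) &\iff a \in \lfp(\UU^s_Q, I)
   && \text{when } s(a) = +1,\\
\naf a \in \lfp(\W_Q, I) &\iff \naf a \in \lfp(\UU^s_Q, I)
   && \text{when } s(a) = -1.
\end{align*}
\end{theorem}

\begin{proof}
In a rule $a \IF B$, the atoms that occur positively in $B \cap \Lit$ have the
sign of $a$, and those that occur negated have the opposite sign.
So $L_s$ contains the literals of $B \cap \Lit$ if $s(a) = +1$, and their
complements if $s(a) = -1$.
Thus $L_s$ is closed.
Since $\UU^s = \V_{L_s}$, Lemma~\ref{lem:main} gives
$\lfp(\UU^s) = M \cap L_s$.
\end{proof}

For the companion theorem, we keep only the selected literals that are relevant
to one predicate.

\begin{theorem}[{\citealp[Theorem~6]{Maher21}}] \label{thm:fitting}
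Under the hypotheses of Theorem~\ref{thm:half}, let $p \in \cQ$ avoid negative
unfoundedness wrt $s$.
Then, for every ground atom $a$ with predicate $p$,
\begin{align*}
a \in \lfp(\W_Q, I) &\iff a \in \lfp(\Phi_Q, I)
   && \text{when } s(p) = +1,\\
\naf a \in \lfp(\W_Q, I) &\iff \naf a \in \lfp(\Phi_Q, I)
   && \text{when } s(p) = -1.
\end{align*}
\end{theorem}

\begin{proof}
Let $\cR$ consist of $p$ and the predicates of $\cQ$ on which $p$ depends, and
let $L$ be the set of literals of $L_s$ with predicate in $\cR$.
Then $L$ is closed, because $L_s$ is closed and the rules for $\cR$ mention only
predicates of $\cR \cup \cF$.
Let $K = \lfp(\Phi)$.

Let $A$ be a circular unfounded set wrt $K$ with $\neg A \subseteq L$.
Each atom of $A$ has a rule whose body is not false, and therefore meets $A$.
So any $a_0 \in A$ would start an unfounded sequence $a_0, a_1, a_2, \ldots$
within $A$.
Then $s(a_1) = -1$ and $p$ depends on the predicate of $a_1$, so the sequence
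$a_1, a_2, \ldots$ would contradict the hypothesis on $p$.
Hence $\Z_L(K) = \emptyset$, and $\V_L(K) \subseteq \Phi(K) = K$.

Lemma~\ref{lem:main} now gives $M \cap L \subseteq K$, while $K \subseteq M$ by
(\ref{eq:M}).
So $M$ and $K$ agree on $L$.
\end{proof}

It matters that these proofs use monotonicity only for $\W$ and $\Phi$.
Consider the rules $p \IF p$, $\;q \IF p$ and $r \IF q$, with all signs $-1$.
Then
\[
\UU^s(\emptyset) = \{\naf p,\ \naf q,\ \naf r\}
\quad\text{but}\quad
\UU^s(\{\naf p\}) = \{\naf p,\ \naf q\},
\]
so $\UU^s$ is not monotonic.\footnote{%
Here the greatest circular unfounded set shrinks from $\{p,q,r\}$ to
$\emptyset$, contrary to a remark following Theorem~4 in the arXiv version of
\citet{Maher21}.}
Nevertheless, for closed $L$, the least fixedpoint of $\V_L$ is reached by the
cumulative iteration that Maher uses: start from $\emptyset$, pass from $J$ to
$J \cup \V_L(J)$, and take unions at limit ordinals.
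Indeed, $J \subseteq M$ implies
$\V_L(J) \subseteq \W(J) \cap L \subseteq M \cap L$, so this increasing sequence
never leaves $M \cap L$.
It becomes constant at a pre-fixedpoint, which contains $M \cap L$ by
Lemma~\ref{lem:main}.
Thus Theorem~\ref{thm:half} also holds if $\lfp(\UU^s_Q, I)$ is read as the
limit of that iteration.

Lemma~\ref{lem:main} does not require a signing.
For $L = \Lit$, the function $\V_L$ is Maher's alternative operator $\W'$, so
the equality $\lfp(\W') = \lfp(\W)$, on which the original proofs rely, is here
a by-product.
For an arbitrary program and query, Maher also proposes to propagate through the
dependency graph which parts of predicates, positive or negative, may be needed.
The ground literals of the parts so marked form a closed set $L$.
The lemma therefore justifies that analysis: $\V_L$ computes the marked parts of
the well-founded model exactly, without generating any other literal.

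\end{document}
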